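\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\sX}{\mathsf X}
\newcommand{\sw}{\mathsf w}
\newcommand{\esc}{\tau_{\mathrm{esc}}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Deadline for Adaptive Features:\\ The Critical Sample Size of the Single-Index Flow}
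\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lin showed that an adaptive feature model, trained by gradient flow in the Gaussian sequence model, learns a single-index target of information exponent $k$ from $d^{2k+s}$ samples. They left the best dependence on $k$ open.
For every link with $k\ge2$, we prove that their guarantee cannot be extended to $o(d^k)$ samples, although about $d^{k-1}$ samples suffice for a known Hermite link.
We also determine what happens at the threshold. When $n\sim\kappa d^k$, features of degree of order $\log d$ fit the noise at an explicit deterministic time and pin the direction.
The rescaled overlap converges to the solution of a planar ODE stopped at this deadline, and the flow learns exactly when that solution blows up first.
The probability of this event tends to $0$ as $\kappa\to0$ and to $1$ as $\kappa\to\infty$.
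\end{abstract}

\section{Introduction}

A neural network chooses its features while it fits its data, and Gaussian single-index models are the usual place to ask what this choice costs.
When the link function is known, the cost is governed by its information exponent $k$.
About $d^{k-1}$ samples suffice for online stochastic gradient descent \cite{BGJ21}, and for gradient flow on the corresponding spiked tensor \cite{BGJ20}.

When the link is trained together with the direction, the known guarantees are weaker.
The noiseless joint flow is well understood \cite{PS25,LL25}.
With noise, Bietti, Bruna, Sanford and Song \cite{BBSS22} use $\tilde O(d^k)$ samples for a shallow network with $k\ge3$.
Li and Lin \cite{LL25} use $d^{2k+s}$ samples for the single-index instance of their adaptive feature program.

These are upper bounds, and they might only reflect the methods of proof.
Does training the link really make the direction harder to learn?

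\subsection{Adaptive Feature Program}

We work with the model of \cite[Section 2.2.1]{LL25}.
The target is $f^*=g^*(\ip{w_*,\cdot})$ under the standard Gaussian measure on $\R^d$, where $|w_*|=1$ and $g^*=\sum_r g_r^*H_r$ in the orthonormal Hermite basis.
Each multivariate Hermite coefficient of $f^*$ is observed with independent $N(0,1/n)$ noise.
The feature map is
\[
\Phi_w=\big(\lambda_r^{1/2}H_r(\ip{w,\cdot})\big)_{r\ge0},\qquad \lambda_r=e^{-\gamma r},\qquad w\in\mathbb S^{d-1}.
\]
The direction $w$ and the output coefficients follow the gradient flow of the squared sequence loss.
Write the predictor as $\sum_r g_rH_r(\ip{w,\cdot})$ and put $\rho=\ip{w,w_*}$. The flow is
\begin{equation}\label{eq:flow}
\dot g_r=\lambda_r\big(Z_r(w)-g_r\big),\qquad
\dot w=\sum_{r\ge1}g_r\nabla^{\mathbb S^{d-1}}Z_r(w),\qquad
Z_r(w)=g_r^*\rho^r+e_r(w),
\end{equation}
with $g_r(0)=0$ and $w(0)$ uniform.
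The $e_r$ are independent centered Gaussian fields with $\mathbb E\,e_r(u)e_r(v)=\ip{u,v}^r/n$.

\subsection{Feature Error Measure}

Li and Lin judge a feature map by its feature error measure, the risk of the best truncated estimator built on it.
For $\Phi_w$ at noise level $1/n$, this is
\begin{equation}\label{eq:fem}
\cE^*(w)=\inf_{L\in\mathbb N}\Big[\frac Ln+\sum_{r<L}(1-\rho^{2r})(g_r^*)^2+\sum_{r\ge L}(g_r^*)^2\Big].
\end{equation}
Thus $\cE^*(w)\to0$ if $|\rho|\to1$ and $n\to\infty$. Also $\cE^*(w)\ge(1-\rho^2)\Var f^*$, so a direction with $\rho\to0$ is asymptotically no better than the constant feature alone.

Theorem 2.5 of \cite{LL25} assumes $n\gtrsim d^{2k+s}$ and polynomial decay of $g_r^*$.
With probability $0.99-o(1)$, it gives a time $O(\log n+d^{k-1})$ at which $\cE^*$ is $o(1)$.

\subsection{Goal of the Paper}

We determine how far the sample size in that theorem can be lowered.
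The critical order is $d^k$. At this order we find the limit of the overlap process (Theorem~\ref{thm:main}) and the limiting law of the feature error measure (Corollary~\ref{cor:main}).
The obstruction comes from the features of very high degree.
They carry essentially no signal and have tiny weights, but they are the fastest to fit the noise. Once they have done so, the direction stops responding to the signal.

\subsection{Notation}

Limits are taken as $d\to\infty$. Constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $d$.
We write $|\cdot|$ for Euclidean and Hilbert norms, and $s\wedge t=\min(s,t)$.
A random variable converges \emph{on an event} if its error, set to zero outside the event, tends to zero in probability.

\section{Single-Index Model at the Critical Sample Size}

\begin{assumption}\label{as}
The rate $\gamma>0$ and the square-integrable link $g^*$ are fixed. The information exponent $k=\min\{r\ge1:g_r^*\ne0\}$ is at least $2$, and $n/d^k\to\kappa\in(0,\infty)$.
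\end{assumption}

Put $b=\sqrt\kappa\,g_k^*$ and consider the planar system
\begin{equation}\label{eq:ode}
\dot x_\circ=kb\,x_\circ^{k-1}y_\circ,\qquad \dot\zeta_\circ=k\,y_\circ,\qquad y_\circ=\zeta_\circ+bx_\circ^k .
\end{equation}
We start it from $(x_0,\zeta_0)=\big(\sqrt d\,\rho(0),\sqrt n\,e_k(w(0))\big)$, which is asymptotically a standard Gaussian pair.
Let $\esc\in(0,\infty]$ be its blow-up time.
By sign symmetry it suffices to consider $b,x_0>0$.
Since $\dot y_\circ=(k+k^2b^2x_\circ^{2k-2})y_\circ$, the sign of $y_\circ$ never changes.
If $\zeta_0+bx_0^k\le0$, then $x_\circ$ stays in $(0,x_0]$ and $\esc=\infty$.
Otherwise $x_\circ$ increases, $d\zeta_\circ/dx_\circ=b^{-1}x_\circ^{1-k}$, and
\begin{equation}\label{eq:esc}
\esc=\int_{x_0}^\infty\frac{du}{kb\,u^{k-1}\big(\zeta_0+bu^k+b^{-1}\int_{x_0}^uv^{1-k}\,dv\big)}<\infty .
\end{equation}
This time competes with the \emph{deadline}
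\[
\tau_*=\frac{\gamma}{2(k-1)} .
\]

\begin{theorem}\label{thm:main}
Consider the flow \eqref{eq:flow} under Assumption~\ref{as}, and fix any $T>0$.
\begin{enumerate}
\item[(a)] On the event $\{\esc>T\wedge\tau_*\}$,
\[
\sup_{0\le\tau\le T}\big|\sqrt d\,\rho(\tau n/d)-x_\circ(\tau\wedge\tau_*)\big|\to0 .
\]
If $T>\tau_*$, then on the same event $\frac nd\sum_{r\ge1}g_r(Tn/d)^2\to4$.
\item[(b)] On the event $\{\esc<T\wedge\tau_*\}$, we have $|\rho(Tn/d)|\to1$.
\end{enumerate}
\end{theorem}

Let $\Pi(\kappa)=\PP(\esc<\tau_*)$, computed from \eqref{eq:ode} with $(x_0,\zeta_0)\sim N(0,I_2)$.

\begin{corollary}\label{cor:main}
Fix $\gamma$ and $g^*$ as in Assumption~\ref{as}.
\begin{enumerate}
\item[(a)] If $n/d^k\to\kappa\in(0,\infty)$, then for every $T\ge\tau_*$ and $0<\epsilon<\frac12\Var f^*$,
\[
\PP\big(\cE^*(w(Tn/d))<\epsilon\big)\to\Pi(\kappa),\qquad
\PP\Big(\inf_{t\le Tn/d}\cE^*(w(t))>\Var f^*-\epsilon\Big)\to1-\Pi(\kappa).
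\]
\item[(b)] We have $0<\Pi(\kappa)\le\exp(-c\kappa^{-1/(k-1)})$ with $c=c(\gamma,g^*)>0$, and $\Pi(\kappa)\to1$ as $\kappa\to\infty$.
\item[(c)] For every $n_0(d)=o(d^k)$ there are sample sizes $n_0(d)\le n(d)=o(d^k)$ and $T_d\to\infty$ such that
\[
\inf_{t\le T_d\,d^{k-1}}\cE^*(w(t))\to\Var f^*\qquad\text{in probability}.
\]
\end{enumerate}
\end{corollary}

The proofs are in the appendix.

\paragraph{Limits of the Feature Error Guarantee}
By part (c), the hypothesis of \cite[Theorem 2.5]{LL25} cannot be weakened to $n\ge n_0(d)$ for any $n_0=o(d^k)$.
This holds for every link with $k\ge2$. It remains true if $0.99$ is replaced by any positive constant, if an oracle picks the stopping time within the horizon of that theorem, and if one asks only for some fixed improvement of the feature error.
By parts (a) and (b), the order $d^k$ in this lower bound is sharp.

\paragraph{Phases of Learning}
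Measure time in units of $n/d$. The link then follows the data in all degrees up to about $R=\gamma^{-1}\log(n/d)$.
Fitting the noise $e_r$ pushes $w$ toward larger values of $|e_r|$, and this feedback grows at rate $r$.
In degree $k$ it produces the variable $\zeta_\circ$ of \eqref{eq:ode}.
Near degree $R$ it amplifies the noise from $n^{-1/2}$ to its saturation level $\sqrt{d/n}$ in time $(\log d)/(2R)\to\tau_*$.

If the direction has not been found by then, the predictor fits noise of squared norm $4d/n$.
Its effect on the risk is negligible, but it freezes the overlap.
For no fixed $T>\tau_*$ is the limiting probability of success larger than at $\tau_*$.
In contrast, the noiseless flow succeeds with limiting probability tending to one as $T\to\infty$ \cite[proof of Theorem 2.4]{LL25}.

\paragraph{Impact of the Weight Decay $\gamma$}
The deadline is proportional to $\gamma$.
For fixed $\kappa$, we have $\Pi\to0$ as $\gamma\to0$, whereas $\Pi\to\PP(\esc<\infty)>1/2$ as $\gamma\to\infty$.
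So the noise in degree $k$ alone would let the limiting dynamics escape at least half of the time. It is the deadline that makes $\Pi(\kappa)$ vanish with $\kappa$.

\paragraph{Proof Idea}
After the deadline, $w$ follows a zero-temperature dynamics in a spherical spin glass of degree about $R$, for a time of order $\log d$ in the natural units of that glass.
Gr\"onwall's inequality then loses a factor $d^{CT}$, while the overlap is needed to precision $o(d^{-1/2})$.

We first study a deterministic flow in a Hilbert space of trees (Appendix~\ref{app:tree}).
Positivity of its response function forces the energy up to the threshold value. That value is also the maximum of the tree landscape in the active degrees.
Hence the largest Hessian eigenvalue is $o(R)$, with no outliers, and errors grow only by $d^{o(1)}$ after the deadline.
A Gaussian conditioning argument transfers this to dimension $d$ (Appendix~\ref{app:null}).
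The signal is then a perturbation, and the integrated response to it vanishes after $\tau_*$ (Appendix~\ref{app:signal}).

\paragraph{Comparison with the Literature}
With the link frozen at $g^*=H_k$, the flow \eqref{eq:flow} is gradient descent for tensor PCA.
For $k\ge3$, Ben Arous, Gheissari and Jagannath \cite[Theorem 2.1]{BGJ20} prove recovery from a uniform start in the correct hemisphere once $n=d^{k-1+s}$. Our threshold is higher by one power of $d$.
Their lower bound concerns positive temperature and a Gibbs initialization.
Khoury \cite{K26} proves confinement from a uniform start for cubic Langevin dynamics at high temperature. He also compares with a signal-free trajectory, in a regime where the dynamics contracts.
Kova\v cevi\'c et al.\ \cite{KJWSM26} prove that full-batch gradient flow with a fixed quadratic activation fails for $n\ll d\log d$.
That threshold states can trap gradient flow was argued by physics methods in \cite{SBCKZ19}.
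We know of no earlier lower bound of order $d^k$ for \eqref{eq:flow}, and no earlier description of the deadline.

Several of our tools adapt known ideas.
The response equation is that of Cugliandolo and Kurchan \cite{CK93}, proved for fixed degree and bounded time in \cite{BDG06,S23}. Its non-crossing expansion and its positivity appear in \cite{GM05,DGM07}.
Sellke \cite{S23} proved that low-temperature Langevin dynamics attains the threshold energy of a pure model, using that it equals the algorithmic threshold of \cite{Su21,HS21}. Lemma~\ref{lem:alg} is an elementary analogue of the latter bound.
The tree space is in the spirit of Jones and Pesenti \cite{JP24}, and Lemma~\ref{lem:transfer} uses Bolthausen's conditioning technique \cite{B14}.

\section{Conclusion}

On the time scale $d^{k-1}$, the single-index adaptive feature model has its transition at $n\asymp d^k$.
The transition is a race between the signal and the overfitting of high-degree features, and its outcome is decided by two Gaussian numbers present at initialization.

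\paragraph{Future Directions}
Our lower bound concerns the flow \eqref{eq:flow} and is not information-theoretic.
It gives no rate for $T_d$ in Corollary~\ref{cor:main}(c), and it does not describe the flow at time $d^{k-1}$ when $n=d^{k-s}$.
Both questions seem to require finer control of aging in the frozen phase.
We also leave open whether the empirical loss has a similar deadline.

\appendix

\paragraph{Additional Notations}
We write $A\prec B$, or $A=O_\prec(B)$, if for each $\epsilon>0$ the bound $|A|\le d^\epsilon B$ holds with probability tending to one.
Such bounds, and all $o(\cdot)$ terms, are simultaneous over the times and degrees involved.
For a path $v$, put $\|v\|_t=\sup_{s\le t}|v_s|$.
For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\lambda_+(A)=\max(0,\sup\operatorname{spec}A)$.
We write $v^r=v^{\otimes r}$, and $\vee$ for the tensor product followed by orthogonal projection onto symmetric tensors. We will use
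\begin{equation}\label{eq:vee}
(r-1)\ip{e\vee w^{r-2},e'\vee v^{r-2}}=\ip{e,e'}\ip{w,v}^{r-2}+(r-2)\ip{e,v}\ip{w,e'}\ip{w,v}^{r-3}.
\end{equation}

\section{Preliminaries}

\subsection{Computing the Dynamics}

From now on, time is measured in units of $n/d$ and ranges over $[0,T]$. Put
\[
a_r=\sqrt{n/d}\,g_r,\quad X_r=\sqrt{n/d}\,e_r,\quad S_r=\sqrt{n/d}\,g_r^*\rho^r,\quad
R=\gamma^{-1}\log(n/d),\quad \ell_r=e^{-\gamma(r-R)} .
\]
Then $R\asymp\log d$ and $e^{R\tau_*}\asymp\sqrt d$. In particular $e^{o(R)}\prec1$. We also set
\[
N=\lceil4R\rceil,\qquad \cR=\{1,\dots,N\}\setminus\{k\},\qquad \Theta(t)=\min(1,d^{-1/2}e^{Rt}).
\]
On the sphere, $X_r(w)=\ip{\Xi_r,w^r}$, where the $\sqrt d\,\Xi_r$ are independent standard Gaussian elements of $\Sym^r\R^d$.
By rotation invariance we may take $w_*$ uniform and independent of the noise and of $w_0=w(0)$.

Functions on a unit sphere are extended to be homogeneous of degree zero, so that $\nabla$ is the spherical gradient.
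By Lemma~\ref{lem:gauss}(a), with probability tending to one, the derivatives of every $X_r$ of order at most three are bounded by $Cr^4$ on $\{1/2\le|v|\le2\}$.

Let $\cK_r[\phi](t)=\int_0^t\ell_re^{-\ell_r(t-s)}\phi(s)\,ds$, so that $|\cK_r[\phi](t)|\le\|\phi\|_t$.
The flow \eqref{eq:flow} becomes $a_r=\cK_r[(X_r+S_r)(w)]$ and $\dot w=\sum_ra_r\nabla(X_r+S_r)(w)$. We split it as
\begin{gather}
\dot w=\cD[w]+\varphi,\qquad \cD[w]=\sum_{r\in\cR}\cK_r[X_r(w)]\,\nabla X_r(w),\qquad
\varphi=a_k\nabla(X_k+S_k)+\varphi',\label{eq:split}\\
\varphi'=\sum_{k<r\le N}\big(\cK_r[S_r]\,\nabla(X_r+S_r)+\cK_r[X_r]\,\nabla S_r\big)+O_\prec(d^{-2}).\label{eq:rest}
\end{gather}
The last term collects the degrees $r>N$, for which $|a_r|\le T\ell_r\sup|X_r+S_r|$ and $\ell_r\le(n/d)^{-3}e^{-\gamma(r-N)}$.
The \emph{null flow} $w^0$ solves $\dot w^0=\cD[w^0]$ from $w_0$. It is independent of $(w_*,X_k)$.

\subsection{Propagators}

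This subsection applies to any family $(X_r)_{r\in\cR}$ on a Hilbert space whose derivatives of order at most three are $\prec1$ on $\{1/2\le|v|\le2\}$.
Let $w$ be a path within distance $1/4$ of the unit sphere. Its \emph{defect} is $\dot w-\cD[w]$. Along it, put $p_r=\nabla X_r(w_t)$ and
\begin{equation}\label{eq:AM}
A_t=\sum_{r\in\cR}\cK_r[X_r(w)](t)\,\nabla^2X_r(w_t),\qquad
M_t=A_t+\sum_{r\in\cR}\frac{\ell_r}{1+\ell_r}\,p_rp_r^\top .
\end{equation}
Let $U(t,s)$ be the propagator of $\dot v=A_tv$. Let $J(t,s)$ be the map $v_s\mapsto v_t$ for the full linearization
$\dot v=A_tv+\sum_r\cK_r[\ip{p_r,v}]p_r$, with $v=0$ before time $s$.
We call $w$ \emph{stable} if
\begin{equation}\label{eq:stable}
\int_0^T\lambda_+(A_u)\,du=o(R),\qquad
\int_s^t\lambda_+(M_u)\,du\le R\,(t\wedge\tau_*-s\wedge\tau_*)+o(R)\quad(s\le t).
\end{equation}

\begin{lemma}\label{lem:prop}
If $w$ is stable, then $\|U(t,s)\|\prec1$ and $\|J(t,s)\|\prec\Theta(t)/\Theta(s)$.
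Let $w+v$ be another path with $v_0=0$, and let $\psi$ be its defect minus that of $w$. While $\|v\|_t\le1/4$,
\begin{equation}\label{eq:duhamel}
v_t=\int_0^tJ(t,s)\big[\psi_s+O_\prec(\|v\|_s^2)\big]\,ds .
\end{equation}
If $|\psi_t|\prec d^{-1/6}(\Theta(t)+\|v\|_t)$, then $|v_t|\prec d^{-1/6}\Theta(t)$.
\end{lemma}

\begin{proof}
The bound on $U$ is immediate. For a solution of the full linearization, put $\alpha_r=\cK_r[\ip{p_r,v}]$. Then
\[
\frac12\frac d{dt}\Big(|v|^2+\sum_r\frac{\alpha_r^2}{\ell_r}\Big)
=\ip{v,A_tv}+\sum_r\big(2\alpha_r\ip{p_r,v}-\alpha_r^2\big)
\le\ip{v,M_tv}+\sum_r\frac{\alpha_r^2}{\ell_r}.
\]
So $\|J(t,s)\|\le\exp\int_s^t(1+\lambda_+(M_u))\,du$, which gives the bound on $J$.
Taylor's and Duhamel's formulas give \eqref{eq:duhamel}.
Finally, $E_t=\sup_{s\le t}|v_s|/\Theta(s)$ satisfies $E_t\prec d^{-1/6}(1+E_t)+E_t^2$, because $\Theta\le1$ is nondecreasing.
As $E$ is continuous and $E_0=0$, we get $E_T\prec d^{-1/6}$.
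\end{proof}

\section{Proof for the Tree Flow}\label{app:tree}

This section is deterministic. Here and in Appendix~\ref{app:null} we enlarge $T$, if necessary, so that $T>\tau_*$. All estimates are uniform over numbers $\nu_r$ with
\begin{equation}\label{eq:nu}
R^{-2}d^{-1/2}\le\nu_r\le R\,d^{-1/2},\qquad r\in\cR .
\end{equation}

\subsection{The Tree Space}

Let $\cH_0$ be spanned by two orthonormal vectors $o,o'$, and let $\cH_{j+1}=\cH_0\oplus\bigoplus_{r\in\cR}\Sym^{r-1}\cH_j$.
The inclusion $\cH_0\subset\cH_1$ induces inclusions $\cH_j\subset\cH_{j+1}$. Let $\cH$ be the completed union.
It carries isometries $\iota_r:\Sym^{r-1}\cH\to\cH$, whose ranges are orthogonal to each other and to $\cH_0$. Define
\[
P_r(v)=\sqrt r\,\ip{v,\iota_rv^{r-1}},\qquad \sX_r(v)=\nu_r\ip{o,v}^r+P_r(v)\quad\text{for }|v|=1 .
\]
The $P_r$ are regarded as polynomials on $\cH$, while the $\sX_r$ are extended with degree zero.
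The \emph{tree flow} $\sw$ solves $\dot\sw=\cD[\sw]$ for the family $(\sX_r)$, with $\sw_0=o$.
In this section we write $w$ for $\sw$, $a_r=\cK_r[\sX_r(w)]$, $a=(a_r)_{r\in\cR}$ and $\sX=(\sX_r(w_t))_{r\in\cR}$.

\begin{lemma}\label{lem:alg}
Let $I=\cR\cap[r_1,r_2]$ with $2\le r_1\le r_2\le10r_1$, and let $P_I=(P_r)_{r\in I}$.
Then $|P_I|\le2r_2/r_1$ on the unit sphere. Along unit-speed great circles, the $j$-th derivative of $P_I$ has norm at most $Cr_2^{j/2}$ for $j\le3$.
\end{lemma}

\begin{proof}
We prove the first bound for unit vectors $z$ in the complexification of $\cH$.
Let $z_j$ be the projection of $z$ onto $\cH_j$, with $z_{-1}=0$, and let $s_j=|z_j|^2$.
The vector $\iota_r(z_j^{r-1}-z_{j-1}^{r-1})$ lies in $\cH_{j+1}\ominus\cH_j$ and has squared norm $s_j^{r-1}-s_{j-1}^{r-1}$.
Put $\phi(s)=r_2s^{r_1/2-1}$. It is nondecreasing, and $r(r-1)s^{r-2}\le\phi(s)^2$ for $r\in I$ and $s\le1$.
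For a unit vector $\alpha\in\mathbb C^I$,
\begin{align*}
\Big|\sum_r\alpha_rP_r(z)\Big|
&\le\sum_{j\ge0}(s_{j+1}-s_j)^{1/2}\Big(\int_{s_{j-1}}^{s_j}\phi^2\Big)^{1/2}\\
&\le\sum_{j\ge0}\Big(\int_{s_j}^{s_{j+1}}\phi\Big)^{1/2}\Big(\int_{s_{j-1}}^{s_j}\phi\Big)^{1/2}
\le\int_0^1\phi=\frac{2r_2}{r_1}.
\end{align*}
For orthonormal $w,e$ and complex $\theta$, the vector $z=w\cos\theta+e\sin\theta$ has $|z|^2=\cosh(2\operatorname{Im}\theta)$.
So $|z|^{r_2}$ is bounded on the strip $|\operatorname{Im}\theta|\le r_2^{-1/2}$, and Cauchy's estimates give the second claim.
\end{proof}

For $\beta\in[0,1]$, let $\cG_\beta$ be the smallest closed subspace containing $o$ and $\iota_r\Sym^{r-1}\cG_\beta$ for all $r\ge\beta R$.
It is the orthogonal sum of these pieces. Hence $\iota_r^*\cG_\beta\subset\Sym^{r-1}\cG_\beta$, and $\iota_r^*\cG_\beta=0$ for $r<\beta R$.

For $r\ge\beta R$, the map $\nabla\sX_r$ sends $\cG_\beta\setminus\{0\}$ into $\cG_\beta$.
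So at a unit vector $v\in\cG_\beta$, the Hessian preserves both $\cG_\beta$ and $\cG_\beta^\perp$. Differentiating twice gives
\begin{equation}\label{eq:sector}
\nabla^2\sX_r(v)[e,e]=2\sqrt r(r-1)\ip{e,\iota_r(e\vee v^{r-2})}-r\sX_r(v)|e|^2,\qquad e\perp\cG_\beta .
\end{equation}
The tree flow stays in $\cG_0$, which is orthogonal to $o'$.

\subsection{The Response Function}

Put $m(t)=\ip{o,w_t}$, $q(t,s)=\ip{w_t,w_s}$ and
\begin{gather*}
\mu=\sum_rra_r\sX_r,\qquad h=\sum_rr\nu_ra_rm^{r-1},\qquad \eta_t=\sum_r\sqrt r\,a_r\,\iota_rw_t^{r-1},\\
L_te=\sum_r\sqrt r(r-1)a_r\,\iota_r(e\vee w_t^{r-2}),\qquad
K(t,s)=\sum_rr(r-1)a_r(t)a_r(s)q(t,s)^{r-2}.
\end{gather*}
Let $\sigma(t)=K(t,t)^{1/2}$. Direct computation gives
\begin{equation}\label{eq:treeflow}
\dot w=(L_t^*-\mu)w+\eta_t+h\,o,\qquad L_t^*\eta_s=K(t,s)w_s,\qquad L_t^*\cH_0=0 .
\end{equation}
Define the response function by a sum over non-crossing pairings $\pi$ of $\{1,\dots,2j\}$:
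\begin{equation}\label{eq:series}
G(t,s)=e^{-\int_s^t\mu}\sum_{j\ge0}\sum_\pi\int_{s<t_1<\dots<t_{2j}<t}\ \prod_{\{i,i'\}\in\pi}K(t_i,t_{i'})\,dt_1\cdots dt_{2j}.
\end{equation}
The series converges absolutely. Splitting according to the partner of the last point, and writing $\Sigma(t,u)=K(t,u)G(t,u)$, we get
\begin{equation}\label{eq:dyson}
\partial_tG(t,s)=-\mu(t)G(t,s)+\int_s^t\Sigma(t,u)G(u,s)\,du,\qquad G(s,s)=1 .
\end{equation}

\begin{lemma}\label{lem:resp}
We have $G(t,s)=\ip{o',U(t,s)o'}$ and
\begin{gather}
w_t=m(t)\,o+\int_0^tG(t,s)\eta_s\,ds,\qquad
\sX_r(w_t)=\nu_rm(t)^r+r\int_0^tG(t,s)q(t,s)^{r-1}a_r(s)\,ds,\label{eq:rep}\\
m(t)=G(t,s)m(s)+\int_s^tG(t,u)\Big[h(u)+\int_0^s\Sigma(u,u')m(u')\,du'\Big]du .\label{eq:restart}
\end{gather}
The quantities $m,q,\sX_r,a_r,K$ are nonnegative, and $e^{-\int_s^t\mu}\le G(t,s)\le1/m(s)$.
\end{lemma}

\begin{proof}
Suppose that $\dot z=(L_t^*-\mu)z+\psi_t$ for $t\ge s$, where $z_s\in\cH_0$ and $L_t^*\psi_u=K(t,u)z_u$.
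Let $\tilde z_t=G(t,s)z_s+\int_s^tG(t,u)\psi_u\,du$. Then $L_t^*\tilde z_t=\int_s^t\Sigma(t,u)z_u\,du$.
By \eqref{eq:dyson}, the difference $\Delta=z-\tilde z$ solves
\[
\dot\Delta=(L_t^*-\mu)\Delta+\int_s^t\Sigma(t,u)\Delta_u\,du,\qquad\Delta_s=0 .
\]
Hence $z=\tilde z$. We apply this twice.

On $\cG_0^\perp$, equations \eqref{eq:sector} and \eqref{eq:vee} give $A_t=L_t+L_t^*-\mu$ and $L_t^*L_u=K(t,u)\,\mathrm{Id}$.
Taking $z_t=U(t,s)o'$ and $\psi_t=L_tz_t$ proves the first claim, since $\psi_t\perp o'$.

Taking $z=w$ and $\psi=\eta+h\,o$ in \eqref{eq:treeflow} proves \eqref{eq:rep}, with $m(t)=G(t,0)+\int_0^tG(t,u)h(u)\,du$.
Thus $\dot m=-\mu m+h+\int_0^t\Sigma(t,u)m(u)\,du$, and variation of constants from time $s$ gives \eqref{eq:restart}.

Initially $m$, $q$ and all $\sX_r$ are positive. Up to the first time one of them vanishes, $a_r$, $h$, $K$ and $\ip{\eta_s,\eta_u}$ are nonnegative.
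Then \eqref{eq:series} gives $G\ge e^{-\int\mu}$, so $m>0$. Also \eqref{eq:rep} gives $q(t,s)\ge m(t)m(s)>0$ and $\sX_r\ge\nu_rm^r>0$.
So there is no such time. The upper bound on $G$ follows from \eqref{eq:restart} and $m\le1$.
\end{proof}

\subsection{Analysis of the Dynamics}

The energy $F=\ip{a,\sX}-|a|^2/2$ satisfies $F(0)=0$ and
\begin{equation}\label{eq:energy}
\dot F=|\dot w|^2+\sum_r\ell_r(\sX_r-a_r)^2,\qquad |\sX-a|^2=|\sX|^2-2F .
\end{equation}
In particular, $|w_t-w_s|^2\le(t-s)(F(t)-F(s))$.

\begin{proposition}\label{prop:tree}
Fix $\epsilon>0$ and $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] $|\sX|+|a|+|w_t-o|\prec\Theta(t)$ and $\int_0^T|\dot w|=o(1)$.
\item[(b)] $\sX_r+a_r\prec d^{-1/2}$ for $r\ge R$. For $r<\beta R$, $\sX_r+a_r+\operatorname{dist}(w_t,\cG_\beta)\prec d^{-(1-\beta)/2}$.
\item[(c)] Always $|a|\le C$. For $t\ge\tau_*+\epsilon$,
\[
F=2+o(1),\quad |a|=2+o(1),\quad |\sX-a|=o(1),\quad \sigma=2R+o(R),\quad \mu=4R+o(R).
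\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z^\beta_t$ be the component of $w_t$ orthogonal to $\cG_\beta$. For $r<\beta R$,
\begin{equation}\label{eq:low}
\sX_r\le\nu_r+\sqrt r\,|\iota_r^*z^\beta_t| .
\end{equation}
Let $\bar t$ be the first time at which $m\le1/2$ or $|z^{\beta}|\ge R^{-10}$ for $\beta=1/2$. Set $\bar t=T$ if there is none.
We work on $[0,\bar t]$, and show at the end that $\bar t=T$.

On this interval $G\le2$, and $\sX_r,a_r\le R^{-9}$ for $r<R/2$.
Lemma~\ref{lem:alg} on $[R/2,N]$ gives
\[
|\sX|\le C,\qquad |\sX(w_t)-\sX(w_s)|\le C\sqrt R\,|w_t-w_s|+o(1).
\]
Since $F\ge0$, we have $|a|\le2|\sX|$. Therefore $F\le C$ and $\mu,\sigma\le CR$.

\emph{Step 1: slow degrees.}
If $\ell_r\le\sqrt R$, then \eqref{eq:rep} gives $\dot a_r\le\sqrt R\,\sX_r\le\sqrt R\,(\nu_r+2N\int_0^ta_r)$.
So $a_r,\sX_r\le\nu_re^{O(R^{3/4})}\prec d^{-1/2}$. This covers all $r\ge R$.

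\emph{Step 2: marginality.}
Fix $\Lambda\ge2$ and cut $[0,\bar t]$ into intervals of length $\Lambda/R$, plus a remainder.
Call an interval \emph{quiet} if $F$ increases on it by at most $R^{-3/4}$. The quiet intervals cover all but a length $o(1)$.

On a quiet interval, $|w_t-w_s|^2\le\Lambda R^{-7/4}$. So $q^N=1-o(1)$, and $\sX$ varies by $o(1)$.
By the second identity in \eqref{eq:energy}, $|\sX-a|^2$ also varies by $o(1)$.
By the first identity and Step 1, its average is at most $R^{-1/4}+o(1)$.
Hence $a$ and $\sX$ both equal $\bar a+o(1)$ throughout the interval, where $\bar a$ is the value of $a$ at its left end. Consequently
\[
K=\bar\sigma^2+o(R^2),\quad \mu=\bar\mu+o(R),\quad 2F=|\bar a|^2+o(1),\qquad
\bar\sigma^2=\sum_rr^2\bar a_r^2,\quad\bar\mu=\sum_rr\bar a_r^2 .
\]
By \eqref{eq:series}, the value of $G$ across the interval is $e^{-\Lambda\bar\mu/R}\,\mathcal I(\Lambda\bar\sigma/R)+o(1)$, where
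\[
\mathcal I(u)=\frac1{2\pi}\int_{-2}^2e^{u\lambda}\sqrt{4-\lambda^2}\,d\lambda\ge c(1+u)^{-3/2}e^{2u}.
\]
Since $G\le2$, we obtain
\begin{equation}\label{eq:marg}
2\bar\sigma-\bar\mu\le CR\,\frac{\log\Lambda}{\Lambda},
\end{equation}
with $C$ independent of $\Lambda$. As $\Lambda$ is arbitrary, $\int_0^{\bar t}(2\sigma-\mu)_+=o(R)$.

\emph{Step 3: low degrees.}
Fix $\beta\in(0,1]$. Write $z=z^\beta$ and $\pi_r=|\iota_r^*z|$, so that $\sum_r\pi_r^2\le|z|^2$. We work while $|z|\le R^{-10}$. By \eqref{eq:treeflow},
\[
\tfrac12\tfrac d{dt}|z|^2=-\mu|z|^2+\sum_r\sqrt r\,a_r\Big[\ip{\iota_r^*z,w^{r-1}}+(r-1)\ip{\iota_r^*z,z\vee w^{r-2}}\Big].
\]
Here we used that $\iota_r^*(w-z)\in\Sym^{r-1}\cG_\beta$ is orthogonal to $z\vee w^{r-2}$.
By \eqref{eq:vee}, the second term in the bracket is at most $\sqrt{r-1}\,\pi_r|z|(1+N|z|^2)$.
The first term is at most $\pi_r$.
For $r\ge\beta R$ it is at most $\sqrt{r-1}\,\pi_r|z|$, because $z\perp\iota_r(w-z)^{r-1}$ and $|w^{r-1}-(w-z)^{r-1}|^2=1-(1-|z|^2)^{r-1}$.
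So the degrees $r\ge\beta R$ contribute at most
\[
(2+N|z|^2)\,\sigma|z|\Big(\sum_{r\ge\beta R}\pi_r^2\Big)^{1/2}\le\sigma\Big(2|z|^2-\sum_{r<\beta R}\pi_r^2\Big)+|z|^2 .
\]
To the contribution of a degree $r<\beta R$, add $\frac d{dt}a_r^2/(2\ell_r)=a_r(\sX_r-a_r)$. By \eqref{eq:low}, the sum is at most
\[
a_r\big[\nu_r+2\sqrt r\,\pi_r(1+\sqrt r|z|)\big]-a_r^2\le(r+2)\pi_r^2+r\nu_r^2 .
\]
Thus $\mathcal N=|z|^2+\sum_{r<\beta R}a_r^2/\ell_r$ satisfies
\[
\tfrac12\dot{\mathcal N}\le\big[(2\sigma-\mu)_++(\beta R-\sigma)_++3\big]\mathcal N+\sum_rr\nu_r^2 .
\]
By Step 2, as long as $|z^\beta|\le R^{-10}$,
\begin{equation}\label{eq:zbound}
|z_t^\beta|\prec d^{-1/2}\exp\int_0^t(\beta R-\sigma)_+ .
\end{equation}
Take $\beta=1$. With \eqref{eq:low} and Step 1, this gives $|\sX|\prec\Theta(t)$ until $|z^\beta|$ reaches $R^{-10}$.
From then on $\Theta\ge d^{-o(1)}$, so the bound persists. Hence $|\sX|+|a|+|w_t-o|\prec\Theta(t)$.

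\emph{Step 4: the noise is fitted at the deadline.}
We claim that there is a constant $f=f(\epsilon)>0$ with $F(t_1)\ge f$, whenever $t_1=\tau_*+\epsilon\le\bar t$.
Choose $\epsilon'>0$ with $(1-\epsilon')t_1\ge\tau_*+\epsilon/2$. Then choose $\Lambda$ large and $f$ small so that
\[
(1-\Lambda f)(1-e^{-(1-\epsilon')\Lambda})\ge1-\epsilon'/4,\qquad(\Lambda+1)f\le1,\qquad10fT\le\epsilon/4 .
\]
Suppose that $F(t_1)<f$. Since $\ip{a,\sX}=2F-\frac d{dt}\sum_ra_r^2/(2\ell_r)$, we have $\int_0^{t_1}\mu\le2NfT\le\epsilon R/4$.

Take $r=\lfloor R-\sqrt R\rfloor$, so that $\ell_r/R\to\infty$. Let $\tilde a$ and $\tilde X$ be $a_r$ and $\sX_r$ multiplied by $e^{\int_0^t\mu}$.
For $t-s\le\Lambda/R$ we have $q(t,s)^r\ge1-\Lambda f$. So Lemma~\ref{lem:resp} gives
\[
\tilde X(t)\ge r(1-\Lambda f)\int_{t-\Lambda/R}^t\tilde a\quad(t\ge\Lambda/R),\qquad \dot{\tilde a}\ge\ell_r(\tilde X-\tilde a).
\]
We compare $\tilde a$ with $\phi(t)=\frac14\nu_re^{-\Lambda-1}e^{(1-\epsilon')Rt}$.
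On $[0,(\Lambda+1)/R]$ we have $\sX_r\ge\nu_rm^r\ge\nu_r/2$. Hence $\tilde a>\nu_r/4\ge\phi$ on $[1/R,(\Lambda+1)/R]$.
At a first later time with $\tilde a=\phi$, the display gives $\tilde X\ge(1+\epsilon'/2)\phi$. Then $\dot{\tilde a}\ge\ell_r\epsilon'\phi/2>\dot\phi$, which is impossible.
So $a_r(t_1)\ge c\nu_re^{R(\tau_*+\epsilon/4)}\to\infty$. This contradicts $|a|\le C$ and proves the claim.

\emph{Step 5: conclusion.}
On a quiet interval after $t_1$, we have $|\bar a|^2\ge f$ and $\bar\sigma\ge R|\bar a|/2-o(R)$. Also $\bar\mu\le|\bar a|\bar\sigma$ by Cauchy--Schwarz.
Then \eqref{eq:marg} gives $|\bar a|\ge2-Cf^{-1/2}(\log\Lambda)/\Lambda$.
Since $\epsilon$ and the parameter $\Lambda$ of Step 2 are arbitrary, we conclude that
\[
F(t)\ge2-o(1)\quad\text{for }\tau_*+\epsilon\le t\le\bar t,\qquad \int_{\tau_*\wedge\bar t}^{\bar t}(R-\sigma)_+=o(R).
\]
Now \eqref{eq:zbound} gives $|z^\beta|\prec d^{-(1-\beta)/2}$ for each $\beta<1$. In particular $|z^\beta|$ never reaches $R^{-10}$, and (b) holds on $[0,\bar t]$.

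Lemma~\ref{lem:alg} on $[\beta R,R]$ yields $|\sX|\le2/\beta+o(1)$ for each $\beta\in[1/2,1)$. Hence $|\sX|\le2+o(1)$ and $F\le2+o(1)$.
So $F$ increases by $o(1)$ outside $[\tau_*-\epsilon,\tau_*+\epsilon]$. By \eqref{eq:energy} and Cauchy--Schwarz, the length of the path is at most $C\sqrt\epsilon+o(1)$.
As $\epsilon$ is arbitrary, the length is $o(1)$. Therefore $m=1-o(1)$ and $\bar t=T$.

Finally, \eqref{eq:energy} gives $|\sX-a|=o(1)$ for $t\ge\tau_*+\epsilon$. By (b), the mass of $a$ lies on degrees $R+o(R)$. This proves (c).
\end{proof}

\subsection{Stability and Freezing}

\begin{proposition}\label{prop:freeze}
The tree flow is stable. Moreover $0\le G\le2$, and
\begin{equation}\label{eq:freeze}
\sup_{t\le T}\int_0^t\big|G(t,s)-\mathbf 1\{s<\tau_*\}\big|\,ds\to0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Stability.}
For $t\le\tau_*-\epsilon$, both $|a|$ and $|w_t-o|$ are polynomially small in $d$.
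The vectors $\nabla\sX_r(o)=\sqrt r\,\iota_ro^{r-1}$ are orthogonal, and $r\ell_r/(1+\ell_r)\le R$.
So $\|A_t\|=o(1)$ and $\lambda_+(M_t)\le R+o(1)$.
Since $A_t\le M_t$, it remains to show that $\lambda_+(M_t)\le CR$ for all $t$, and that $\lambda_+(M_t)=o(R)$ for $t\ge\tau_*+\epsilon$.

Fix $\beta\in[1/2,1)$ and let $I=\cR\cap[\beta R,R/\beta]$. Let $v$ be the normalized projection of $w_t$ onto $\cG_\beta$, and let $\hat P_r=P_r(\cdot/|\cdot|)$.
By Proposition~\ref{prop:tree}(b), $M_t\le M'+o(1)$, where
\[
M'=\sum_{r\in I}\big(a_r\nabla^2\hat P_r+\nabla\hat P_r\nabla\hat P_r^\top\big)(v)+\sum_{r<\beta R}r\,(\iota_rv^{r-1})(\iota_rv^{r-1})^\top .
\]
The operator $M'$ preserves $\cG_\beta$ and $\cG_\beta^\perp$, so we treat the two spaces separately.

For a unit vector $e\perp\cG_\beta$, put $\pi^2=\sum_{r<\beta R}|\iota_r^*e|^2$. By \eqref{eq:sector} and \eqref{eq:vee},
\[
\ip{e,M'e}\le2\sigma\sqrt{1-\pi^2}-\mu+R\pi^2+o(1)\le(2\sigma-\mu)+(R-\sigma)_++o(1).
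\]
This is at most $CR$, and it is $o(R)$ for $t\ge\tau_*+\epsilon$.

On $\cG_\beta$ the second sum in $M'$ vanishes, and
\[
M'=\nabla^2\Gamma(v)+\sum_{r\in I}(a_r-\hat P_r(v))\nabla^2\hat P_r(v),\qquad\Gamma=\tfrac12\sum_{r\in I}\hat P_r^2 .
\]
A function $\phi$ of degree zero satisfies $\nabla^2\phi(v)v=-\nabla\phi(v)$. So by Lemma~\ref{lem:alg}, the radial entries are $O(\sqrt R)$ and $\|M'|_{\cG_\beta}\|\le CR$.

Now let $t\ge\tau_*+\epsilon$. The last sum has norm $o(R)$, and $\Gamma(v)=2+o(1)$.
Along a great circle through $v$, Lemma~\ref{lem:alg} gives $\Gamma\le2\beta^{-4}$ and $|\Gamma'''|\le CR^{3/2}$. Hence
\[
\theta^2\,\Gamma''(0)\le\Gamma(\theta)+\Gamma(-\theta)-2\Gamma(0)+CR^{3/2}\theta^3\le C(1-\beta)+o(1)+CR^{3/2}\theta^3 .
\]
Taking $\theta=(1-\beta)^{1/3}R^{-1/2}$ gives $\Gamma''(0)\le C(1-\beta)^{1/3}R+o(R)$. As $\beta$ is arbitrary, \eqref{eq:stable} follows.

\emph{Freezing.}
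Since $m=1-o(1)$, we have $0\le G\le2$.
For $s\le\tau_*-\epsilon$, the bracket in \eqref{eq:restart} is polynomially small, because $|a|$ is so before time $s$. Thus $G(t,s)=1+o(1)$.

Next cut $[\tau_*+\epsilon,t]$ into at most $TR+1$ intervals $I_j$ of length at most $1/R$.
If $s,u$ lie in the same interval, then $|w_s-w_u|^2=o(1/R)$, because $F=2+o(1)$ there.
So $a(s)=a(u)+o(1)$, and
\[
\ip{\eta_s,\eta_u}=\sum_rra_r(s)a_r(u)q(s,u)^{r-1}=4R+o(R).
\]
For all other pairs, $\ip{\eta_s,\eta_u}\ge0$. By \eqref{eq:rep},
\[
o(1)=1-m(t)^2=\Big|\int_0^tG(t,s)\eta_s\,ds\Big|^2\ge R\sum_j\Big(\int_{I_j}G(t,s)\,ds\Big)^2 .
\]
Cauchy--Schwarz now gives $\int_{\tau_*+\epsilon}^tG(t,s)\,ds=o(1)$. As $\epsilon$ is arbitrary, \eqref{eq:freeze} follows.
\end{proof}

\section{Proof for the Null Flow}\label{app:null}

Replacing $X_r$ by $-X_r$ does not change $\cD$. So in this section we assume $X_r(w_0)\ge0$ for $r\in\cR$.
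We condition on $w_0$ and on $\nu_r=X_r(w_0)$, and note that \eqref{eq:nu} holds with probability tending to one.

\subsection{Transfer to the Tree Space}

Let $u$ be an independent uniform unit vector. An \emph{exploration} starts with the space spanned by $w_0$ and $u$.
In each \emph{query}, it chooses $r\in\cR$ and a symmetric tensor $B$ of order $r-1$ over its current space, as functions of $u$ and the earlier answers.
It receives the contraction $\Xi_r[B]\in\R^d$ and adds this vector to the space.
For $v,z$ in the space, querying $v^{r-1}$ determines $X_r(v)$ and $\nabla X_r(v)$. Querying also $z\vee v^{r-2}$ determines $\nabla^2X_r(v)z$.

\begin{lemma}\label{lem:transfer}
Let $V$ be the final space of an exploration with at most $Q\le\sqrt d$ queries.
There is a linear isometry $\Psi:V\to\cH$ with $\Psi w_0=o$ and $|\Psi u-o'|\prec d^{-1/2}$ such that, for all $v,z\in V$ with $1/2\le|v|\le2$,
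\begin{gather*}
|X_r(v)-\sX_r(\Psi v)|\prec Qd^{-1/2}|v-w_0|,\qquad
|\Psi\nabla X_r(v)-\nabla\sX_r(\Psi v)|\prec Qd^{-1/2},\\
|\Psi\nabla^2X_r(v)z-\nabla^2\sX_r(\Psi v)\Psi z|\prec Qd^{-1/2}|z| .
\end{gather*}
The last two bounds are asserted when the corresponding queries have been made.
\end{lemma}

\begin{proof}
By linearity, we may orthonormalize the queries of each degree and skip the redundant ones. We may also pad the exploration to exactly $Q$ queries.
Let $v_1=w_0$ and $v_2$ be obtained from $w_0,u$ by Gram--Schmidt, and write $V_j=\operatorname{span}(v_1,\dots,v_j)$.
For $j\ge3$, let $(r_j,B_j)$ be the next query, and let $v_j$ be the normalized projection of its answer onto $V_{j-1}^\perp$.
Define $\Psi v_1=o$, $\Psi v_2=o'$ and $\Psi v_j=\iota_{r_j}\Psi B_j$, where $\Psi$ acts on each tensor factor.
These vectors are orthonormal, and for $v\in V$,
\begin{equation}\label{eq:adj}
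\iota_r^*\Psi v=\sum_{j:r_j=r}\ip{v,v_j}\Psi B_j,\qquad
P_r(\Psi v)=\sum_{j:r_j=r}\ip{\sqrt r\,v_j\vee B_j,v^r}.
\end{equation}

Before step $j$, reveal the coordinates of each $\Xi_r$ on
\[
\Sym^rV_{j-1}\oplus\operatorname{span}\{y\vee B_i:\ y\perp V_{j-1},\ i<j,\ r_i=r\}.
\]
These determine the earlier answers. Inductively, the $\sqrt d\,\Xi_r$ are conditionally independent standard Gaussians on the orthogonal complements.
For $y,y'\perp V_{j-1}$ and $B,B'\in\Sym^{r-1}V_{j-1}$, we have $r\ip{y\vee B,y'\vee B'}=\ip{y,y'}\ip{B,B'}$.
Hence the projection of $\sqrt{r_j}\,\Xi_{r_j}[B_j]$ onto $V_{j-1}^\perp$ is a fresh $N(0,\mathrm{Id}/d)$ vector. Its norm is $\chi_j=1+O_\prec(d^{-1/2})$.

Reveal this vector, which fixes $v_j$, and consider $\Xi_r$ on $\Sym^rV_j\ominus\Sym^rV_{j-1}$.
Its coordinates along the orthonormal tensors $\sqrt r\,v_j\vee B_i$ with $r_i=r$ are $0$ for $i<j$, and $\chi_j$ for $i=j$.
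On their orthogonal complement it is a fresh Gaussian. Revealing that part completes the induction.

Now replace these exceptional coordinates, and the coordinate along $w_0^r$, by independent $N(0,1/d)$ variables. There are at most $Q^2+1$ of them.
In the basis $(v_j)$, the result is $d^{-1/2}$ times a standard Gaussian symmetric tensor on $\R^{Q+2}$.
By Lemma~\ref{lem:gauss}(a), its injective norm is $\prec\sqrt{Q/d}$. The inserted variables and the numbers $\chi_j-1$ have total Euclidean norm $\prec Qd^{-1/2}$. Therefore
\[
\Xi_r|_V=\nu_rw_0^r+\sum_{j:r_j=r}\sqrt r\,v_j\vee B_j+E_r,\qquad\|E_r\|_{\mathrm{inj}}\prec Qd^{-1/2},\qquad\ip{E_r,w_0^r}=0 .
\]
By \eqref{eq:adj}, the function $X_r-\sX_r\circ\Psi$ on $V$ vanishes at $w_0$, and its first two derivatives are $\prec Qd^{-1/2}$.
This proves the first bound. It also proves the other two after projection onto $\Psi V$.
When the queries have been made, the vectors being compared lie in $\Psi V$, by \eqref{eq:adj} and the definition of $\Psi$.
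\end{proof}

\subsection{Bounding the Propagator}

From now on, $J$ denotes the propagator along the null flow.

\begin{proposition}\label{prop:null}
We have $|X_r(w_t^0)-\sX_r(\sw_t)|\prec d^{-1/6}\Theta(t)$ for $r\in\cR$, and $\int_0^T|\dot w^0|=o_\PP(1)$. Moreover,
\[
\|J(t,s)\|\prec\frac{\Theta(t)}{\Theta(s)},\qquad\|J(t,s)\|_F\prec\sqrt d,\qquad
\Big|\frac1d\tr J(t,s)-G(t,s)\Big|\prec d^{-1/6}.
\]
\end{proposition}

\begin{proof}
Let $\delta=d^{-1/6}$, and let $\lfloor t\rfloor$ denote rounding down to the grid $\delta\mathbb N$. We run one exploration with three parts.
\begin{enumerate}
\item[(i)] Compute the Euler path $\tilde w$, defined by $\dot{\tilde w}=\cD[\tilde w_{\lfloor\cdot\rfloor}]$ and $\tilde w_0=w_0$.
Each increment is orthogonal to the preceding grid point, so $|\tilde w_t|=1+O_\prec(\delta)$.
Let $\tilde A_i,\tilde M_i$ be the operators \eqref{eq:AM} of the step path $\tilde w_{\lfloor\cdot\rfloor}$ at time $i\delta$. With probability tending to one, their norms are at most $\Lambda_0=R^C$.
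\item[(ii)] For each $i$, compute $(\tilde A_i+\Lambda_0)^ju$ and $(\tilde M_i+\Lambda_0)^ju$ for $j\le j_0+1$, where $j_0=\lceil C\Lambda_0\log d\rceil$.
\item[(iii)] For each grid time $s=i_0\delta$, compute $z_{i+1}=(\mathrm{Id}+\delta\tilde A_i)z_i$ from $z_{i_0}=u$.
\end{enumerate}
This takes $Q\prec\delta^{-2}$ queries. So Lemma~\ref{lem:transfer} applies with $Qd^{-1/2}\prec\delta$.

\emph{The Euler path follows the tree flow.}
Put $D_t=d^{-1/2}+\|\tilde w-w_0\|_t$. Up to time $t$, the values $X_r(\tilde w)$ are $\prec D_t$, and hence so is the speed of $\tilde w$.
Thus $\tilde w$ has defect $\prec\delta D_t$. By Lemma~\ref{lem:transfer}, so does $\Psi\tilde w$ in the tree space.
Since $D_t\prec\Theta(t)+\|\Psi\tilde w-\sw\|_t$, Lemma~\ref{lem:prop} and Proposition~\ref{prop:freeze} give
$|\Psi\tilde w_t-\sw_t|\prec\delta\,\Theta(t)$. In particular $D_t\prec\Theta(t)$.

\emph{The Euler path is stable.}
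For a Lipschitz function $\phi$, we have $|\cK_r[\phi](t)-\cK_r[\phi](s)|\le|\phi(0)|+\operatorname{Lip}(\phi)|t-s|$.
So the operators \eqref{eq:AM}, along $\tilde w$ and along $\sw$, vary by $O_\prec(\delta)$ within a step. Those along $\tilde w$ are within $O_\prec(\delta)$ of $\tilde A_i,\tilde M_i$.

The operator $\tilde M_i$ is independent of $u$. Except with probability $O(d^{-1/2})$, the component of $u$ along a top eigenvector is at least $1/d$ in absolute value.
In that case the Rayleigh quotient of $(\tilde M_i+\Lambda_0)^{j_0}u$ is within $1$ of the top eigenvalue.
By Lemma~\ref{lem:transfer}, this quotient is within $O_\prec(\delta)$ of a Rayleigh quotient of the tree operator $M_{i\delta}$.
The same argument applies to $\tilde A_i$, and we take a union bound over $i$.
So $\lambda_+(A_t)$ and $\lambda_+(M_t)$ along $\tilde w$ exceed their tree values by at most $2$, and $\tilde w$ is stable.

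Lemma~\ref{lem:prop}, now with reference path $\tilde w$, gives $|w_t^0-\tilde w_t|\prec\delta\,\Theta(t)$.
Hence $w^0$ is stable too, and $|\dot w^0|=|\dot\sw|+O_\prec(\delta)$. This proves the claims on $X_r$, on the path length and on $\|J\|$.

\emph{The trace.}
Let $U$ be taken along $w^0$. By stability, the vectors in (iii) satisfy $|z_i|\prec1$.
Their linear interpolation solves $\dot z=A_tz+O_\prec(\delta)$ along $w^0$. Its image under $\Psi$ solves the same equation along $\sw$.
Both propagators have norm $\prec1$, so Lemma~\ref{lem:resp} gives $\ip{u,U(t,s)u}=G(t,s)+O_\prec(\delta)$ on the grid.
By Lemma~\ref{lem:gauss}(b), $d^{-1}\tr U(t,s)=G(t,s)+O_\prec(\delta)$ on the grid. Both sides are $O_\prec(1)$-Lipschitz, so this holds for all $s\le t$.

Finally, with $U(\cdot,s)=0$ before time $s$, Duhamel's formula gives
\[
J(t,s)-U(t,s)=\sum_r\int_s^tJ(t,t')\,p_r(t')\,\cK_r\big[p_r^\top U(\cdot,s)\big](t')\,dt' .
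\]
Each integrand has rank at most one and norm $\prec\sqrt d$. So $J-U$ has nuclear norm $\prec\sqrt d$, and the remaining two claims follow.
\end{proof}

\section{Proof for the Single-Index Model}\label{app:signal}

We return to the true flow \eqref{eq:split}. Put $v=w-w^0$, $b_d=\sqrt{n/d^k}\,g_k^*\to b$ and
\[
x=\sqrt d\,\rho,\qquad\zeta=\sqrt d\,X_k(w),\qquad y=\sqrt d\,a_k=\cK_k[\zeta+b_dx^k].
\]
Then
\begin{equation}\label{eq:force}
\varphi=d^{-1/2}y\,\big[kb_dx^{k-1}(w_*-\rho w)+\nabla X_k(w)\big]+\varphi' ,
\end{equation}
and for $r>k$,
\begin{equation}\label{eq:S}
|S_r|\lesssim d^{-1/2}|x|^k|\rho|^{r-k},\qquad|\nabla S_r|\lesssim r\,d^{-1/2}|x|^k|\rho|^{r-k-1}.
\end{equation}

\subsection{Bounding the Perturbation Terms}

Let $\xi_t=\nabla X_k(w_t^0)$, and condition on $w_0$ and $(X_r)_{r\in\cR}$. Then $w_*$ is uniform and $\xi$ is an independent centered Gaussian process.
The matrix $d\,\mathbb E\,\xi_t\xi_s^\top$ differs from $k\ip{w_t^0,w_s^0}^{k-1}\mathrm{Id}$ by a matrix of bounded nuclear norm.
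Proposition~\ref{prop:null} and Lemma~\ref{lem:gauss}(b) give, with $J=J(t,s)$,
\begin{equation}\label{eq:iso}
\begin{gathered}
|Jw_*|+|J\xi_s|+|J^\top w_*|+|J^\top\xi_t|\prec1,\qquad
|\ip{w_*,J\xi_s}|+|\ip{\xi_t,Jw_*}|=o_\PP(1),\\
\ip{w_*,Jw_*}=G(t,s)+o_\PP(1),\qquad\ip{\xi_t,J\xi_s}=kG(t,s)+o_\PP(1).
\end{gathered}
\end{equation}
Likewise, for $r\in\cR$,
\begin{equation}\label{eq:orth}
|\ip{\xi_t,w_*}|+|\ip{\nabla X_r(w_t^0),w_*}|+|\ip{\nabla X_r(w_t^0),\xi_t}|\prec d^{-1/2}.
\end{equation}
These quantities are Lipschitz in $(t,s)$ with constants polynomial in $d$. So a union bound over a polynomial grid makes the estimates uniform.

\subsection{Training Dynamics around Initialization}

\begin{proposition}\label{prop:init}
Fix $\Lambda>0$. Up to the first time at which $\max(|x|,|\zeta|)\ge\Lambda$, we have $|v_t|\prec d^{-1/2}$ and
\[
x(t)=x_0+\int_0^{t\wedge\tau_*}kb\,x^{k-1}y\,ds+o_\PP(1),\qquad
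\zeta(t)=\zeta_0+\int_0^{t\wedge\tau_*}k\,y\,ds+o_\PP(1).
\]
Also $y=\zeta+bx^k+o_\PP(1)$ at such times $t\ge\ell_k^{-1/2}$.
\end{proposition}

\begin{proof}
On this interval $y$ is bounded. By \eqref{eq:S}, every term of \eqref{eq:rest} is $\prec d^{-1}$, except $\cK_{k+1}[X_{k+1}]\nabla S_{k+1}$.
For that term, Proposition~\ref{prop:tree}(b) with arbitrarily small $\beta$ and Proposition~\ref{prop:null} give
$|X_{k+1}(w_s)|\prec d^{-1/2}+d^{-1/6}\Theta(s)+|v_s|$.
So \eqref{eq:duhamel} and \eqref{eq:force} yield
\begin{equation}\label{eq:lin}
v_t=\int_0^tJ(t,s)\Big[d^{-1/2}y\,(kb_dx^{k-1}w_*+\xi_s)+O_\prec\big(d^{-1}+d^{-2/3}\Theta(s)+\|v\|_s^2\big)\Big]ds .
\end{equation}
Let $D=d^\epsilon$ for a small $\epsilon>0$. By \eqref{eq:iso} and $\Theta\ge d^{-1/2}$, with probability tending to one,
\[
\|v\|_t\le Dd^{-1/2}+D\,\Theta(t)\int_0^t\frac{\|v\|_s^2}{\Theta(s)}\,ds .
\]
Suppose that $\|v\|_s\le d^{-1/2}(2D+D^4\Theta(s))$ for $s\le t$. Then the integrand is at most $8D^2d^{-1/2}+2D^8d^{-1}$, and the same bound holds strictly at time $t$.
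By continuity it holds throughout, so $|v_t|\prec d^{-1/2}$.

We now have
\[
x(t)=\sqrt d\,\ip{w_*,w_t^0}+\sqrt d\,\ip{w_*,v_t},\qquad
\zeta(t)=\sqrt d\,X_k(w_t^0)+\sqrt d\,\ip{\xi_t,v_t}+O_\prec(d^{-1/2}).
\]
Given the null flow, the expected total variation of each first term is at most $C\int_0^T|\dot w^0|=o_\PP(1)$.
So these terms equal $x_0+o_\PP(1)$ and $\zeta_0+o_\PP(1)$.

In the second terms we insert \eqref{eq:lin}. Its remainder contributes $O_\prec(d^{-1/6})$, because $|J^\top w_*|+|J^\top\xi_t|\prec1$.
Then \eqref{eq:iso} and \eqref{eq:freeze} give the two integral equations.
They show that $x$ and $\zeta$ are within $o_\PP(1)$ of uniformly Lipschitz functions. Since $\ell_k\to\infty$, the claim on $y$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Where it is finite, $\esc$ is continuous in $(x_0,\zeta_0)$ and strictly monotone in $\zeta_0$, by \eqref{eq:esc}.
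So $\{\esc=T\wedge\tau_*\}$ is Lebesgue null. Up to an arbitrarily small probability, we may restrict $(x_0,\zeta_0)$ to a compact subset of the open set $\{\esc>T\wedge\tau_*\}$.
There the solutions of \eqref{eq:ode} are bounded on $[0,T\wedge\tau_*]$, say by $\Lambda-1$.
Proposition~\ref{prop:init} and Gr\"onwall's inequality show that $(x,\zeta)(t)=(x_\circ,\zeta_\circ)(t\wedge\tau_*)+o_\PP(1)$ until the level $\Lambda$ is reached. Hence that level is not reached by time $T$.

By Proposition~\ref{prop:null} and \eqref{eq:S}, each $a_r$ with $r\in\cR$ agrees with its tree counterpart up to sign and an error $O_\prec(d^{-1/6})$.
The other degrees $r\ge1$ contribute $o_\PP(1)$ to $\sum_{r\ge1}a_r^2$. The second claim follows from Proposition~\ref{prop:tree}(c).
\end{proof}

\subsection{Training Dynamics around Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As before, restrict $(x_0,\zeta_0)$ to a compact set on which $\esc\le T\wedge\tau_*-2\epsilon$.
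By changing the signs of $w_*$ and of the $Z_r$, we may assume that $x_0>0$ and all $g_r^*\ge0$.
Fix $\alpha\in(0,1/(8k))$ with $\Theta(\tau_*-\epsilon)\le d^{-\alpha}$ for large $d$. The statements below hold with probability tending to one.

Along \eqref{eq:ode}, $x_\circ$ increases to infinity and $\zeta_\circ=O(\log x_\circ)$.
Fix a large $\Lambda$. By Proposition~\ref{prop:init}, $x$ stays positive and first reaches $\Lambda$ at a time $t_1\le T\wedge\tau_*-2\epsilon$.
Moreover $|\zeta|\le\Lambda/4$ on $[0,t_1]$, and $y/(bx^k)\in(3/4,5/4)$ at $t_1$.

\emph{Leaving the equator.}
Let $t_2$ be the first time after $t_1$ at which one of the following fails:
\begin{equation}\label{eq:boot}
\rho<d^{-\alpha},\qquad t<t_1+\epsilon,\qquad|\zeta|<x,\qquad\frac12<\frac y{bx^k}<2,\qquad\|v\|_t<d^{\alpha/4}\rho .
\end{equation}
Consider a time in $[t_1,t_2]$ at which $x$ equals its running maximum. For $r\in\cR$,
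\[
|\cK_r[X_r(w)]|\prec\Theta(t)+\|v\|_t\lesssim d^{-3\alpha/4}.
\]
The inner products in \eqref{eq:orth}, evaluated at $w_t$ instead of $w_t^0$, are $\prec d^{\alpha/4}\rho$.
So the inner products of $\sqrt d\,\cD[w]$ with $w_*$ and with $\nabla X_k(w)$ are $\prec d^{-\alpha/2}x$.
By \eqref{eq:S}, $\sqrt d\,|\varphi'|\prec d^{-\alpha/2}x^{2k-1}$.
Hence \eqref{eq:force} gives, with constants independent of $\Lambda$,
\[
\dot x\asymp x^{2k-1},\qquad|\dot\zeta|\le Cx^k+o(x^{2k-1}),\qquad|\varphi|\le C\dot\rho .
\]
In particular $x$ keeps increasing, and these estimates hold on all of $[t_1,t_2]$.
For large $\Lambda$ they keep the last four conditions in \eqref{eq:boot} strict:
\begin{itemize}
\item We have $t_2-t_1\le C\Lambda^{2-2k}<\epsilon$.
\item We have $|\dot\zeta|\le\dot x/4$, so $|\zeta|\le x/4$.
\item We have $\dot x/x\lesssim d^{k-1}\rho^{2k-2}=o(\ell_k)$. So the ratio $\omega=y/(bx^k)$ satisfies $\dot\omega=\ell_k\big(1-\omega+O(1/\Lambda)+o(1)\big)$, and it cannot reach $1/2$ or $2$.
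\item In \eqref{eq:duhamel}, the integral over $[0,t_1]$ is $\prec d^{-1/2}$, as in \eqref{eq:lin}. On $[t_1,t_2]$ we have $\|J\|\prec e^{R(t_2-t_1)}\le d^{\alpha/8}$. So $\|v\|_t\prec d^{\alpha/8}(\rho+\|v\|_t^2)\lesssim d^{\alpha/8}\rho$.
\end{itemize}
Therefore $\rho(t_2)=d^{-\alpha}$, and $a_k(t_2)\ge\frac13\sqrt{n/d}\,g_k^*d^{-k\alpha}$.

\emph{Reaching the pole.}
This lower bound on $a_k$ grows like a positive power of $d$, while $X_k\prec1$. So it persists while $\rho\ge d^{-\alpha}$.
Since $\rho$ has always been positive, every $r\le N$ satisfies $a_r\ge-O_\prec(1)$ and $|a_r|\prec\sqrt{n/d}$. Hence
\[
\dot\rho\ge c\,\frac nd\,d^{-(2k-1)\alpha}(1-\rho^2)-O_\prec\big(\sqrt{n/d}\big).
\]
Recall that $(2k-1)\alpha<1/4$ and $n/d\gtrsim d$. So $\dot\rho\ge\sqrt d$ whenever $1-\rho^2\ge d^{-1/8}$.
Thus $1-\rho^2\le d^{-1/8}$ on $[t_2+d^{-1/2},T]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

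Part (a) follows from Theorem~\ref{thm:main} and the two remarks after \eqref{eq:fem}.

For (b), take $b>0$. While $|x_\circ|\le b^{-1/(k-1)}$, both derivatives in \eqref{eq:ode} are bounded by $k(|x_\circ|+|\zeta_\circ|)$.
So $\esc<\tau_*$ forces $|x_0|+|\zeta_0|\ge e^{-2k\tau_*}b^{-1/(k-1)}$, and
\[
\Pi(\kappa)\le\exp\Big(-\tfrac14e^{-4k\tau_*}\big(\kappa (g_k^*)^2\big)^{-1/(k-1)}\Big).
\]
If $x_0>0$ and $bx_0^k\ge2|\zeta_0|$, then \eqref{eq:esc} gives $\esc\le b^{-2}x_0^{2-2k}$. With the sign symmetry, this shows that $\Pi>0$ and that $\Pi\to1$ as $\kappa\to\infty$.

For (c), apply (a) with $n=\lceil d^k/j\rceil$ and $T=j^2$, for each large integer $j$.
Choose an increasing sequence $d_j$ such that, for $d\ge d_j$, we have $n_0(d)\le d^k/j$ and
\[
\PP\Big(\inf_{t\le jd^{k-1}}\cE^*(w(t))>\Var f^*-1/j\Big)\ge1-\Pi(1/j)-1/j,
\]
where $t$ is the original time. For $d_j\le d<d_{j+1}$, take $n(d)=\lceil d^k/j\rceil$ and $T_d=j$.
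Since $\Pi(1/j)\to0$ and $\cE^*\le\Var f^*+1/n$, the claim follows.\qed

\section{Auxiliary Results}

We used the following standard facts. The injective norm $\|\cdot\|_{\mathrm{inj}}$ of a tensor is the supremum of its multilinear form over unit vectors.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $\Xi$ is a standard Gaussian element of $\Sym^r\R^p$, then $\|\Xi\|_{\mathrm{inj}}\le C(\sqrt{p\log(r+1)}+s)$ with probability at least $1-e^{-s^2}$, for an absolute constant $C$.
\item[(b)] Let $y,y'\in\R^d$ be centered and jointly Gaussian, with covariances of norm $O(1/d)$. Let $B$ be a deterministic matrix and $\epsilon>0$. Outside an event of probability smaller than any power of $1/d$,
\[
|By|\le d^{\epsilon-1/2}\|B\|_F,\qquad|\ip{y,By'}-\mathbb E\ip{y,By'}|\le d^{\epsilon-1}\|B\|_F .
\]
The same holds if $y=y'$ is a uniform unit vector, or if one of the two is a uniform unit vector independent of the other.
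\end{enumerate}
\end{lemma}

\begin{proof}
By Banach's theorem, the injective norm of a symmetric tensor is $\sup_{|v|=1}|\ip{\Xi,v^r}|$.
It is therefore at most twice the maximum over a $1/(2r)$-net, which can be chosen with at most $(1+4r)^p$ points. A union bound gives (a).

In (b), the two expressions are Gaussian polynomials of degree at most two, with second moments $O(\|B\|_F^2/d)$ and $O(\|B\|_F^2/d^2)$. Hypercontractivity gives the tails.
A uniform unit vector is an $N(0,\mathrm{Id}/d)$ vector times $1+O(d^{\epsilon-1/2})$ outside a similar event, and $|\tr B|\le\sqrt d\,\|B\|_F$. This gives the last claim.
\end{proof}

\end{document}
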